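\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathscr{E}}

\title{A short proof of Mifrani's theorems on\\ efficient points in a sum of sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mifrani identified two situations in which adding alternatives incomparable with the neutral one to a finite set must change its efficient points. We derive both results from one short lemma, proved by enlarging the preference relation and choosing a maximal element. The argument works in any group, abelian or not, and needs fewer hypotheses than the original. For finite sets it also gives a converse to Mifrani's sufficient condition for the efficient points to be preserved.
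\end{abstract}

\section{Introduction}\label{sec1}

Suppose that the alternatives of a decision problem form a group $(G,+)$ and are compared by a reflexive relation $R$, with $xRy$ read as ``$x$ is at least as good as $y$''. Strict preference, $xPy$, means that $xRy$ is true and $yRx$ false. Incomparability, $xIy$, means that both are false. The \emph{efficient set} $\E(X)$ of $X\subseteq G$ consists of those $x\in X$ for which no $y\in X$ satisfies $yPx$, and $X$ is \emph{stable} if $\E(X)=X$. Our subject is the equality
\begin{equation}\tag{E}\label{E}
\E(A+B)=\E(A),
\end{equation}
in which $A,B\subseteq G$ are nonempty and $A+B=\{a+b: a\in A,\ b\in B\}$.

\citet{yu} and \citet{ehrgott} record (\ref{E}) for the product order on $\mathbb{R}^q$, with $B$ the nonpositive orthant. \citet{mifrani} studies it in general groups. The cases in which the points of $B$ can be compared with the identity $0_G$ are settled there quickly. Most of that paper goes to the following two results, which we take together as its main theorem. In both, $R$ is transitive and isotone, $A$ is finite, and $b^1,\dots,b^m$, $m\geq1$, are incomparable with $0_G$. (The properties named are defined in Section~\ref{sec2}.)
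\begin{itemize}
\item[(M1)] Under (P4), equality (\ref{E}) fails for $B=\{b^1,\dots,b^m\}$.
\item[(M2)] Under (P5), and for stable $A$, equality (\ref{E}) fails for $B=\{0_G,b^1,\dots,b^m\}$.
\end{itemize}
These are Mifrani's Theorems 7--8 and 9--10, respectively.\footnote{A later revision merges each pair, renumbers the results as Theorems 7 and 8, and notes that (P5') suffices in (M2). Theorem~\ref{main} covers those statements too.} The proofs, which are the only ones we know of, turn (\ref{E}) into systems of equations and comparisons by means of a domination theorem of \citet{white}. The systems are then shown to be inconsistent, case by case, by eliminating variables and extracting cycles. This takes six propositions and two lemmas. The proof below uses no such systems and no domination theorem, and it obtains (M2) from the same lemma as (M1) by exchanging the roles of $A$ and $A+B$.

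Our tools have a long history. Enlarging an order by declaring chosen elements positive is standard in the theory of ordered groups \citep{fuchs,lorenzen}; see \citet[Section 1.7]{cln} for a modern account. Finding an efficient point by maximizing a criterion that respects strict preference is the principle behind weighted sums \citep{geoffrion}. For commutative groups, our lemma is close to a cancellation property in Lorenzen's theory of ideals (compare \citealp[Corollary 2.12]{cln}), and it may be seen as a finite relative of the cancellation law of \citet{radstrom}. What we contribute is the application of these ideas to (\ref{E}). No result from the works cited is used in our proofs.

Section~\ref{sec2} lists the assumptions. Section~\ref{sec3} proves the main theorem and draws some consequences, and Section~\ref{sec4} concludes. An appendix proves a refinement on which nothing else depends.

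\section{Notation and assumptions}\label{sec2}

The group $G$ may be noncommutative. We write $-g$ for the inverse of $g$ and $pg$ for the sum of $p\geq1$ copies of $g$. The relation $R$ is always reflexive. Its other possible properties carry Mifrani's labels:
\begin{itemize}
\item[(P1)] $R$ is transitive;
\item[(P2)] $R$ is antisymmetric;
\item[(P3)] $R$ is \emph{isotone}: $xRy$ implies $(g+x)R(g+y)$ and $(x+g)R(y+g)$ for all $g\in G$;
\item[(P4)] if $(p_1b^1+\dots+p_rb^r)R0_G$, then $b^lR0_G$ for some $l$;
\item[(P5)] if $0_GR(p_1b^1+\dots+p_rb^r)$, then $0_GRb^l$ for some $l$.
\end{itemize}
In the last two, $r,p_1,\dots,p_r$ are arbitrary positive integers and $b^1,\dots,b^r$ are arbitrary, not necessarily distinct, elements of $B$. The special cases $r=1$ are called (P4') and (P5').

We use two elementary facts. First, under (P1), $xRy$ and $yPz$ imply $xPz$, since $xRz$ holds and $zRx$ would give $zRy$. In particular, $P$ is transitive. Second, if a relation $\succ$ is irreflexive and transitive, then every nonempty finite set $X$ has a \emph{maximal} element, that is, an $x\in X$ with $y\succ x$ for no $y\in X$. Any $x\in X$ minimizing the size of $\{y\in X:y\succ x\}$ will do.

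\section{Conditions for the validity of equality (\ref{E})}\label{sec3}

Table~\ref{tab} gives an overview of the results. We state the main theorem first and prove it after one lemma.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|p{4.2cm}|}
\hline
\textbf{Result} & $R$ & $B$ & \textbf{Equality (\ref{E})}\\
\hline
Theorem \ref{main}(a) & (P4) & Any size; no $b$ has $bR0_G$ & Fails\\
\hline
Theorem \ref{main}(b) & (P5') & Finite; some $b$ violates $0_GRb$ & Fails\\
\hline
Theorem \ref{char} & (P2), (P5') & Finite & Holds exactly when $0_G$ is the greatest element of $B$\\
\hline
Proposition \ref{weak} & (P4') & Finite; no $b$ has $bR0_G$ & Fails\\
\hline
\end{tabular}
\caption{Results of Section~\ref{sec3}. In every row $A$ is finite and (P1) and (P3) hold.}
\label{tab}
\end{table}

\begin{theorem}\label{main}
Assume (P1) and (P3), and let $A$ be finite.
\begin{itemize}
\item[(a)] Under (P4), if no $b\in B$ satisfies $bR0_G$, then $\E(A)\not\subseteq A+B$.
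\item[(b)] Under (P5'), if $B$ is finite and some $b\in B$ does not satisfy $0_GRb$, then $\E(A+B)\not\subseteq A$.
\end{itemize}
In either case (\ref{E}) fails.
\end{theorem}

A point $b$ incomparable with $0_G$ satisfies neither $bR0_G$ nor $0_GRb$. Hence (a) contains (M1), and (b) contains (M2).

The idea of the proof is to count the addition of an element of a given set $C$ as a loss, and to choose a point that is still unbeaten.

\begin{lemma}\label{key}
Assume (P1) and (P3). Let $X\subseteq G$ be finite and nonempty, let $C\subseteq G$, and let
\[
S=\{c^1+\dots+c^r: r\geq1,\ c^1,\dots,c^r\in C\}.
\]
If no $s\in S$ satisfies $sR0_G$, then there is an $x^\circ\in\E(X)$ such that $zRx^\circ$ for no $z\in X+C$. In particular, $\E(X)\not\subseteq X+C$.
\end{lemma}

\begin{proof}
Define
\[
x\succ y\quad\Longleftrightarrow\quad xPy,\ \text{ or }\ (x+s)Ry\text{ for some }s\in S.
\]
This relation is irreflexive: $xPx$ is impossible, and $(x+s)Rx$ would give $sR0_G$ on adding $-x$ on the left.

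It is also transitive. Let $x\succ y\succ z$. If $xPy$ and $yPz$, then $xPz$. Otherwise $(x+s)Ry$ and $(y+t)Rz$ for some $s,t\in S\cup\{0_G\}$, at least one of which is in $S$. Then $s+t\in S$ and $(x+s+t)\,R\,(y+t)\,R\,z$, so $x\succ z$.

Let $x^\circ$ be maximal in $X$ for $\succ$. Then no $y\in X$ satisfies $yPx^\circ$, and no $y\in X$ and $c\in C$ satisfy $(y+c)Rx^\circ$, as required. Since $R$ is reflexive, $x^\circ\notin X+C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By (P4), no sum $s$ of one or more elements of $B$ satisfies $sR0_G$. Apply the lemma with $X=A$ and $C=B$.

(b) No $p\geq1$ satisfies $(p(-b))R0_G$, for adding $pb$ would give $0_GR(pb)$, and then $0_GRb$ by (P5'). The lemma, with $X=A+B$ and $C=\{-b\}$, therefore gives an efficient point of $A+B$ outside $A+B+\{-b\}$. This last set contains $A$.

In both cases (\ref{E}) fails, because $\E(A+B)\subseteq A+B$ and $\E(A)\subseteq A$.
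\end{proof}

The proof of the main theorem is now complete. The rest of this section illustrates it and records its consequences.

\begin{example}
Give $\mathbb{Z}^2$ the product order, and let $b=(1,-1)$ and $A=\{0_G,b,2b\}$. No two points of $A$ are comparable. With $C=\{b\}$, however, $0_G\succ b\succ 2b$, and the lemma selects $0_G$, the efficient point that is lost on passing to $A+\{b\}$. With $C=\{-b\}$ and $X=A+\{0_G,b\}$, the ranking is reversed, and the lemma selects $3b$, the efficient point that is gained.
\end{example}

\begin{remark}\label{inf}
Part (a) allows $B$ to be infinite, whereas (M2), and hence part (b), cannot be so extended. In $\mathbb{Z}^2$ with the product order, take $A=\{(0,0)\}$ and $B=\{(0,0)\}\cup\{(n,-1):n\geq1\}$. Every nonzero point of $B$ is incomparable with $0_G$. Property (P5) holds, since a sum of such points has a positive first coordinate. Yet $(n+1,-1)P(n,-1)$ for all $n$, so $\E(A+B)=\{(0,0)\}=\E(A)$.
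\end{remark}

Because part (b) requires neither that $A$ be stable nor that $0_G\in B$, it leads to an exact criterion. The ``if'' half below is Theorem 2 of \citet{mifrani}.

\begin{theorem}\label{char}
Assume (P1)--(P3) and (P5'), and let $A$ and $B$ be finite. Then (\ref{E}) holds if and only if $0_G\in B$ and $0_GRb$ for all $b\in B$. The ``if'' half needs neither finiteness nor (P5').
\end{theorem}

\begin{proof}
Suppose the condition on $B$ holds. Then $A\subseteq A+B$, and $aR(a+b)$ for all $a\in A$ and $b\in B$. Thus $(a+b)Px$ implies $aPx$, which shows that $\E(A)\subseteq\E(A+B)$. If $a+b\in\E(A+B)$, then $aR(a+b)$ forces $(a+b)Ra$, so $a+b=a$ by (P2). This point lies in $A$ and is efficient in the larger set $A+B$, so it lies in $\E(A)$.

Conversely, suppose (\ref{E}) holds. Theorem~\ref{main}(b) gives $0_GRb$ for all $b\in B$. Let $x$ be maximal in $A$ for $P$. By (\ref{E}), $x=a+b$ with $a\in A$ and $b\in B$. Then $aRx$, so $xRa$ by maximality. Hence $x=a$ by (P2), and $0_G=b\in B$.
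\end{proof}

Finally, the same lemma shows that (P4) can be weakened in (M1).

\begin{proposition}\label{weak}
Under (P1), (P3) and (P4'), if $A$ and $B$ are finite and no $b\in B$ satisfies $bR0_G$, then (\ref{E}) fails.
\end{proposition}

\begin{proof}
See Section~\ref{sec5}.
\end{proof}

\section{Summary and discussion}\label{sec4}

Results (M1) and (M2) express a single fact. The translates of a finite set by the elements of $C$ cannot cover all its efficient points unless some nonempty sum of elements of $C$ is at least as good as $0_G$. Translating $A$ by $B$ gives (M1), and translating $A+B$ back by one element of $B$ gives (M2). Finiteness enters the proof only in the choice of a maximal element.

\citet{mifrani} asks whether these results have counterparts for infinite sets. When $A$ is finite, Theorem~\ref{main}(a) and Remark~\ref{inf} show that (M1) extends to infinite $B$ and that (M2), as it stands, does not. For infinite $X$, the proof of Lemma~\ref{key} remains valid whenever $X$ has a maximal element for $\succ$. Any condition that guarantees such an element therefore gives an infinite version of Theorem~\ref{main}.

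\section{Appendix: Proof of Proposition \ref{weak}}\label{sec5}

\begin{proof}
Suppose (\ref{E}) holds. For $z\in A+B$, a $P$-maximal element of the nonempty finite set $\{y\in A+B:yRz\}$ is efficient in $A+B$, by (P1), and so lies in $A$. Thus for every $z\in A+B$ some $a\in A$ satisfies $aRz$.

Since $\E(A)\subseteq A+B$, Lemma~\ref{key} shows that $(b^1+\dots+b^r)R0_G$ for some $r\geq1$ and $b^1,\dots,b^r\in B$. Given any $a^0\in A$, choose $a^1,\dots,a^{r-1}\in A$ in turn so that $a^iR(a^{i-1}+b^i)$. By (P1) and (P3),
\[
(a^{r-1}+b^r)\;R\;(a^0+b^1+\dots+b^r)\;R\;a^0 .
\]
As $a^0$ was arbitrary, the conclusion of Lemma~\ref{key} is false for $X=A$ and $C=\{b^r\}$. Hence $(pb^r)R0_G$ for some $p\geq1$, and (P4') gives $b^rR0_G$, contrary to hypothesis.
\end{proof}

\end{document}
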